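# Completely Positive Moment Bounds Under Uncertain Constraint Matrices: Exactness at Polynomial Size for Regular and for Most Perturbed Instances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kong, Li, Liu, Teo and Yan showed that the worst-case expected value of a bounded linear program with random objective and right-hand side, given two moments, is the value of a completely positive program. We extend this result to bounded programs in which the constraint matrix is also random, the coefficients are polynomials in the random vector, and the known moments have any order k. We construct an explicit completely positive program whose size is polynomial in the input and in a precision parameter L. Its value always converges geometrically in L. It is exactly the worst-case value, for L logarithmic in a condition number, when the worst-case distribution is unique and finitely supported and a quadratic growth condition holds. We prove that this regularity is typical. Suppose the moments, the right-hand side constants and an objective term of degree k+1 are randomly perturbed. Then, with high probability, the instance is either infeasible or represented exactly by a program of polynomial size.

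*Key words:* Distributionally Robust Optimization; Completely Positive Program; Random Recourse; Smoothed Analysis; Appointment Scheduling

## 1. Introduction

A physician who learns that her next patient has waited half an hour may shorten the consultation. Such responses to workload are documented in hospitals (Kc and Terwiesch 2009), and their strength is hard to predict. In a network flow model of the clinic session, this uncertain response multiplies a flow variable. The uncertainty therefore enters the constraint matrix, a situation known as random recourse.

Completely positive programming gives exact worst-case expectations when the matrix is known. Building on Burer (2009), Natarajan et al. (2011) treated random objectives. Theorem 1 of Kong et al. (manuscript) added random right-hand sides, and the journal version (Kong et al. 2020) allows discrete and complementary uncertainties. Hanasusanto and Kuhn (2018) treated Wasserstein balls with a fixed recourse matrix, and Unluturk et al. (2026) treated maxima of random quadratics. For random recourse, Fan and Hanasusanto (2021) obtain copositive programs after a conservative restriction to decision rules.

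The exactness proofs in this literature impose a constraint by setting the expectation of a nonnegative quadratic to zero. With a random matrix, the residual of a constraint is quadratic and takes both signs. Its square has degree four, so a second-moment matrix does not record it.

This paper makes three contributions.

1. We give an explicit program of polynomial size over the ordinary completely positive cone that allows an uncertain matrix. It is exact in the setting of Kong et al. and converges geometrically for every bounded instance.
2. We show that the error is exactly zero on regular instances, once the number of binary digits is logarithmic in a condition number.
3. We show that random perturbation, in the sense of smoothed analysis (Spielman and Teng 2004), makes polynomially many digits sufficient with high probability. The perturbation must include an objective term one degree above the known moments.

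Two lines of work are closest to ours. Burer and Dong (2012) and Peña et al. (2015) represent general quadratic or polynomial constraints exactly by changing the cone, using complete positivity over nonpolyhedral cones or completely positive tensors. We keep the matrix cone used by Kong et al. Nie (2014) and Huang et al. (2023) prove finite convergence of moment-SOS relaxations under second-order conditions, but give no polynomial bound on the size. To our knowledge, the present result is the first exact formulation of polynomial size over the ordinary cone for a general class of moment problems with continuous uncertainty in the matrix.

Several tools are borrowed. Binary expansion of products goes back to Glover (1975), and Bienstock and Muñoz (2018) use it for approximation. One of our constraints is a form of localizing matrix (Lasserre 2001). Generic quadratic growth is known qualitatively in semialgebraic optimization (Drusvyatskiy et al. 2016). Our quantitative version for moment problems uses multiplication matrices (see Laurent 2009) and volume estimates in the style of Yomdin and Comte (2004).

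Section 2 presents the formulation and the main theorem. Section 3 applies it to scheduling, and Section 4 concludes. The proofs are in the appendices.

## 2. An Approach of Completely Positive Decomposition

### 2.1. Linear Optimization with Uncertainties in Objective, Right-Hand Side and Matrix

Throughout, $|\cdot|$ is the Euclidean norm and logarithms have base 2. Let $\xi\in\mathbb R^m$ be the uncertain vector, let $x\in\mathbb R^n$ be the decision, and write $w=(\xi,x)$. Let $\mathcal P$ be the set of $w\in[0,1]^{m+n}$ that satisfy given linear equations and have specified coordinates in $\{0,1\}$. Consider

$$Z(\xi)=\max\{c_0(\xi)+c(\xi)^\top x:\ A(\xi)x=b(\xi),\ (\xi,x)\in\mathcal P\},\tag{1}$$

where all entries of $c_0,c,A,b$ are polynomials and $\max\emptyset=-\infty$. Put

$$q(w)=c_0(\xi)+c(\xi)^\top x,\qquad h(w)=A(\xi)x-b(\xi),\qquad \mathcal W=\{w\in\mathcal P:h(w)=0\}.$$

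Let $\phi(\xi)$ be a vector of $r$ distinct nonconstant monomials of degree at most $k$, and let $\Phi=(1,\phi)$. The distributionally robust problem is

$$(P):\quad Z_P=\sup_{\mathbb E\phi(\xi)=\mu}\mathbb E Z(\xi)=\max\{\mathbb E q(w):\ w\in\mathcal W\text{ a.s.},\ \mathbb E\phi(\xi)=\mu\}.\tag{2}$$

The two expressions agree because both optimize over the convex hull of the compact set $(\phi,q)(\mathcal W)$. By Carathéodory's theorem, $r+2$ support points suffice.

After scaling, the problem of Kong et al. is the case in which $A$ is constant, $b(\xi)=\xi$, $c$ is affine, $c_0=0$ and $k=2$.

The *size* $N\ge2$ of an instance is $m+n$, plus the number of equations, plus the sum of the degrees of the monomials in $q,h,\phi$. Let $B\ge2$ bound the absolute values of the coefficients of $q$ and $h$.

**Definition 1.** An instance with $Z_P>-\infty$ is *$\Gamma$-regular*, where $\Gamma\ge1$, if there are points $\xi^1,\dots,\xi^{\bar a}\in[0,1]^m$ and vectors $\Lambda,y^1,\dots,y^{\bar a}$ of norm at most $\Gamma$ such that $\Lambda^\top(1,\mu)=Z_P$ and the following hold.

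- **(R1)** $|\sum_a\alpha_a\Phi(\xi^a)|\ge|\alpha|/\Gamma$ for all $\alpha\in\mathbb R^{\bar a}$.
- **(R2)** For each $w\in\mathcal P$ with $|h(w)|\le1/\Gamma$, there is an index $a$ with
$$q(w)\le\Lambda^\top\Phi(\xi)+(y^a)^\top h(w)+\Gamma|h(w)|^2-|\xi-\xi^a|^2/\Gamma .$$

We call the points $\xi^a$ atoms. Condition (R2) is quadratic growth of an augmented Lagrangian away from the atoms, and (R1) says that the moments determine their weights. Appendix B.1 derives regularity from the classical second-order conditions.

### 2.2. Completely Positive Decomposition

Fix an integer $L\ge1$. Let $\varepsilon=2^{-L}$, $\mathcal G=\{0,\varepsilon,\dots,1\}$ and $S=m(r+1)+1$. We add two groups of variables to $w\in\mathcal P$.

**Roundings.** For $\ell=0,\dots,S-1$, introduce $\hat\xi^\ell\in\mathcal G^m$ with

$$(\ell/S-1)\varepsilon\le\xi_j-\hat\xi^\ell_j\le(\ell/S)\varepsilon,\qquad j=1,\dots,m.\tag{3}$$

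Let $f=(\Phi(\hat\xi^0),\dots,\Phi(\hat\xi^{S-1}))$.

**Products.** Every monomial $M$ of degree at least two in $q,h,\phi$ has a factorization $M=\xi_{j(M)}M'$. Fix one, and factor $M'$ in turn until degree one is reached. Let $\mathcal M$ be the set of all monomials of degree at least two obtained in this way. For a monomial of degree at most one, put $v_M=M(w)$. For $M\in\mathcal M$, introduce $v_M,\eta_M,u_M\in[0,1]$ and $z_M\in\mathcal G$ with

$$v_{M'}=z_M+\varepsilon\eta_M,\qquad v_M=\xi_{j(M)}z_M+\varepsilon u_M.\tag{4}$$

The error in this product is

$$e_M=v_M-\xi_{j(M)}v_{M'}=\varepsilon\,(u_M-\xi_{j(M)}\eta_M).$$

Put $\psi_M=(\xi_{j(M)},f)$ and $U_M=(u_M,\eta_Mf)$. Introduce a vector $U'_M$ of the same length, with entries in $[0,1]$.

For a polynomial $g$, let $g^v$ be the affine expression obtained by replacing each monomial $M$ with $v_M$. Let $\mathcal T_L$ be the set of all these variables subject to $w\in\mathcal P$, (3), (4) and $h^v=0$.

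A number in $\mathcal G$ has $L+1$ binary digits. The product $p$ of a digit $\zeta$ and a variable $y\in[0,1]$ is described exactly by $0\le p\le\zeta$ and $y+\zeta-1\le p\le y$. Repeating this step represents $\xi_{j(M)}z_M$, $f$ and $\eta_Mf$ by linear constraints, and we include them among the variables. Adding slacks to all inequalities, including the upper bounds, gives

$$\mathcal T_L=\{t\ge0:\ \bar At=\bar b,\ t_i\in\{0,1\}\ (i\in I)\},$$

where $t$ has $O(N^4L)$ coordinates. For $t\ge0$, the equations $\bar At=\bar b$ imply $t_i\le1$ for $i\in I$, and $\bar At=0$ implies $t=0$.

Write $X\ge_{cp}0$ if $X$ is a finite sum of matrices $\gamma\gamma^\top$ with $\gamma\ge0$. For a quadratic expression in $t$, let $\langle\cdot\rangle$ denote the result of replacing $t$ by $\bar t$ and $tt^\top$ by $\bar T$. Our program is

$$
(C_L):\quad
\begin{aligned}
Z_L=\max\ \ &\langle q^v\rangle\\
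\text{s.t.}\ \ &\begin{pmatrix}1&\bar t^\top\\ \bar t&\bar T\end{pmatrix}\ge_{cp}0,\quad \bar A\bar t=\bar b,\quad (\bar A\bar T\bar A^\top)_{ii}=\bar b_i^2\ \ \forall i,\quad \bar T_{ii}=\bar t_i\ \ (i\in I), &&(5)\\
&\langle\phi^v\rangle=\mu, &&(6)\\
&\langle u_Mf-\xi_{j(M)}(\eta_Mf)\rangle=0\quad(M\in\mathcal M), &&(7)\\
&\langle U_MU_M^\top+U'_M{U'_M}^{\!\top}-\psi_M\psi_M^\top\rangle=0\quad(M\in\mathcal M). &&(8)
\end{aligned}
$$

It has one cone of order $O(N^4L)$ and polynomially many linear equations. The moments appear only on the right-hand side, and the costs appear only in the objective. The construction uses no knowledge of the atoms.

**Theorem 1.** *There is an absolute constant $C$ such that, for every instance of (1)–(2) and every $L\ge1$, we have $Z_L\ge Z_P$ and the following hold.*

**(a)** *If $A$ is constant, $b$ is affine, and $q$ and $\phi$ have degree at most two, then $Z_L=Z_P$.*

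**(b)** *If $Z_P$ is finite, then $Z_L-Z_P=O(2^{-\alpha L})$, where $\alpha>0$ and the implied constant depend on the instance. If $Z_P=-\infty$, then $(C_L)$ is infeasible for large $L$. If $k\le2$ and $q(w)\le Z(\xi)+R|h(w)|$ on $\mathcal P$ for some $R\ge0$, then*
$$Z_L\le Z_P+(1+R)(NB)^C2^{-L}.$$

**(c)** *If the instance is $\Gamma$-regular and $L\ge C\log(NB\Gamma)$, then $Z_L=Z_P$. Every completely positive decomposition of an optimal matrix then gives a worst-case distribution.*

**(d)** *Let $\sigma,\delta\in(0,1]$. Draw the following numbers independently and uniformly from arbitrary intervals of length $\sigma$:*

- *the entries of $\mu$;*
- *the constant terms of $b$;*
- *the coefficients in $c_0$ of all monomials of degree at most $k+1$.*

*Fix all other data arbitrarily, and let $N$ and $B$ be valid for all the resulting instances. With probability at least $1-\delta$, either $Z_P=-\infty$ or the conclusions of (c) hold for every*
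$$L\ge N^C\log\frac{B}{\sigma\delta}.$$

Part (a) recovers the theorem of Kong et al. Parts (c) and (d) are the main new results. For fixed $k$, the monomials added in (d) increase the size only polynomially.

The proof of (c) rests on three observations about the distribution obtained by decomposing a feasible matrix. Let $D$ be the distance from $\xi$ to the atom selected in (R2).

- One of the $S$ roundings is constant near every atom. Linear functions of $f$ can therefore match any prescribed values at the atoms, with error $O(D)$.
- Constraint (8) then makes the mean square of each $e_M$ of order $\varepsilon^2\,\mathbb ED^2$.
- Constraint (7) cancels the first-order effect of these errors.

The relaxation thus gains at most $O(\varepsilon)\,\mathbb ED^2$, while (R2) charges $\mathbb ED^2/\Gamma$. For small $\varepsilon$, no net gain is possible.

**Remarks on part (d).** With two known moments, the perturbation of $c_0$ is cubic and may be exponentially small. Redundant moments, such as the square of a binary variable, should be left out of $\phi$, since perturbing them makes the instance infeasible.

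The degree $k+1$ cannot be lowered if regularity is to follow. Take $\mathcal P=[0,1]^m$ with no other constraints, let all moments up to order $k$ be known, and let $c_0$ have degree at most $k$. Every feasible distribution is then optimal, so (R2) fails whenever $\mu$ is interior to the moment set.

## 3. The Model

We add a response to congestion to the scheduling model of Kong et al. There are $J$ patients, a session of length $T$, and allowances $s_0,\dots,s_J\ge0$ that sum to $T$. Patient $i$ has attendance indicator $\chi_i\in\{0,1\}$ and waiting time $W_i$. The consultation lasts $\chi_i(1-\kappa_iW_i)$, where $\kappa_i\in[0,1/J]$ is uncertain. Hence

$$W_1=0,\qquad W_{i+1}=\max\{0,(1-\chi_i\kappa_i)W_i+\chi_i-s_i\},$$

and $W_i\le i-1$. With nonnegative waiting, overtime and idle cost rates $c_i,c_O,c_I$, the total cost is

$$\sum_{i=2}^J\chi_i(c_i+c_I\kappa_i)W_i+(c_O+c_I)W_{J+1}+c_I\Big(T-s_0-\sum_{i=1}^J\chi_i\Big).$$

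We assume that feasible first and second moments of $\xi=(\chi,\kappa)$ are given and do not depend on $s$.

### 3.1. Reformulation

The cost and the recursion are nondecreasing in the waiting times. The cost is therefore the minimum of the linear program in which the recursion is relaxed to inequalities. Its dual is

$$
\begin{aligned}
\max_{x,x'\ge0}\ \ &\sum_{i=1}^J(\chi_i-s_i)x_i+c_I\Big(T-s_0-\sum_{i=1}^J\chi_i\Big)\\
\text{s.t.}\ \ &x_{i-1}-(1-\chi_i\kappa_i)x_i+x'_i=\chi_i(c_i+c_I\kappa_i),\qquad i=2,\dots,J,\\
&x_J+x'_{J+1}=c_O+c_I .
\end{aligned}
$$

All variables are at most $c_O+c_I+\sum_i(c_i+c_I)$. After scaling, this is an instance of (1) with an uncertain matrix. Write $(C_L)$ as $\max\{Q(s)\bullet X:\mathcal A(X)=g,\ X\ge_{cp}0\}$, where $Q(s)$ is affine in $s$, and take $N,B$ valid for all schedules.

**Corollary 1.** *The value of the copositive program*

$$\inf\Big\{g^\top y:\ \mathcal A^*(y)-Q(s)\text{ is copositive},\ s\ge0,\ \textstyle\sum_is_i=T\Big\}$$

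*lies between $\min_sZ_P(s)$ and $\min_sZ_P(s)+(1+J^{3/2})(NB)^C2^{-L}$. It equals $\min_sZ_P(s)$ if the instance at some optimal schedule is $\Gamma$-regular and $L\ge C\log(NB\Gamma)$.*

## 4. Conclusion

The completely positive representation of Kong et al. extends, exactly and at polynomial size, to well-conditioned problems with uncertain constraint matrices. With high probability, a perturbed instance is either infeasible or of this kind.

The result has limits. Part (d) does not cover a fixed instance with $c_0=0$. Such an instance is covered by (c) if it is regular, and otherwise only by (a) or (b). The theorem concerns representation, and completely positive programs remain hard to solve. When the moments depend on the schedule, $(C_L)$ can evaluate each schedule, but we do not convexify the search over schedules.

## References

Bienstock, D., G. Muñoz. 2018. LP formulations for polynomial optimization problems. *SIAM J. Optim.* **28** 1121–1150.

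Bochnak, J., M. Coste, M.-F. Roy. 1998. *Real Algebraic Geometry*. Springer.

Burer, S. 2009. On the copositive representation of binary and continuous nonconvex quadratic programs. *Math. Programming* **120** 479–495.

Burer, S., H. Dong. 2012. Representing quadratically constrained quadratic programs as generalized copositive programs. *Oper. Res. Lett.* **40** 203–206.

Drusvyatskiy, D., A. D. Ioffe, A. S. Lewis. 2016. Generic minimizing behavior in semialgebraic optimization. *SIAM J. Optim.* **26** 513–534.

Fan, X., G. A. Hanasusanto. 2021. A decision rule approach for two-stage data-driven distributionally robust optimization problems with random recourse. arXiv:2110.00088.

Glover, F. 1975. Improved linear integer programming formulations of nonlinear integer problems. *Management Sci.* **22** 455–460.

Hanasusanto, G. A., D. Kuhn. 2018. Conic programming reformulations of two-stage distributionally robust linear programs over Wasserstein balls. *Oper. Res.* **66** 849–869.

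Huang, L., J. Nie, Y.-X. Yuan. 2023. Finite convergence of Moment-SOS relaxations with non-real radical ideals. arXiv:2309.15398.

Kc, D. S., C. Terwiesch. 2009. Impact of workload on service time and patient safety: An econometric analysis of hospital operations. *Management Sci.* **55** 1486–1498.

Kong, Q., S. Li, N. Liu, C.-P. Teo, Z. Yan. Appointment scheduling under schedule-dependent patient no-show behavior. Manuscript.

Kong, Q., S. Li, N. Liu, C.-P. Teo, Z. Yan. 2020. Appointment scheduling under time-dependent patient no-show behavior. *Management Sci.* **66** 3480–3500.

Lasserre, J. B. 2001. Global optimization with polynomials and the problem of moments. *SIAM J. Optim.* **11** 796–817.

Laurent, M. 2009. Sums of squares, moment matrices and optimization over polynomials. *Emerging Applications of Algebraic Geometry*. Springer, 157–270.

Natarajan, K., C.-P. Teo, Z. Zheng. 2011. Mixed 0-1 linear programs under objective uncertainty: A completely positive representation. *Oper. Res.* **59** 713–728.

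Nie, J. 2014. Optimality conditions and finite convergence of Lasserre's hierarchy. *Math. Programming* **146** 97–121.

Peña, J., J. C. Vera, L. F. Zuluaga. 2015. Completely positive reformulations for polynomial optimization. *Math. Programming* **151** 405–431.

Renegar, J. 1992. On the computational complexity and geometry of the first-order theory of the reals, Parts I–III. *J. Symbolic Comput.* **13** 255–352.

Rockafellar, R. T. 1993. Lagrange multipliers and optimality. *SIAM Rev.* **35** 183–238.

Spielman, D. A., S.-H. Teng. 2004. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *J. ACM* **51** 385–463.

Unluturk, B., D. Padmanabhan, K. Natarajan. 2026. On completely positive and semidefinite programs for moment bounds on maximum of random quadratics. arXiv:2610.19684.

Yomdin, Y., G. Comte. 2004. *Tame Geometry with Application in Smooth Analysis*. Springer.

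## Appendix A: Proofs of the Results

We write $X\lesssim Y$ if $X\le(NB\Gamma)^{C'}Y$ for an absolute constant $C'$, with $\Gamma=1$ when regularity is not assumed. These constants never depend on $L$. For a random variable, $\|X\|=(\mathbb E|X|^2)^{1/2}$.

**Lemma 1** (Burer 2009). *A pair $(\bar t,\bar T)$ satisfies (5) if and only if it equals $(\mathbb Et,\mathbb Ett^\top)$ for a finitely supported distribution on $\mathcal T_L$.*

*Proof.* Such moments clearly satisfy (5). Conversely, decompose the matrix as $\sum_l(\alpha_l,\gamma_l)(\alpha_l,\gamma_l)^\top$ with nonnegative factors. The equations give $\sum_l|\bar A\gamma_l-\alpha_l\bar b|^2=0$. In particular, $\gamma_l=0$ when $\alpha_l=0$. Give each remaining point $\gamma_l/\alpha_l$ probability $\alpha_l^2$. These points solve $\bar At=\bar b$. For $i\in I$ we have $t_i\in[0,1]$ and $\mathbb E(t_i-t_i^2)=0$, so $t_i$ is binary. Q.E.D.

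From now on, a feasible solution of $(C_L)$ is regarded as such a distribution. Constraint (7) then reads $\mathbb E[fe_M]=0$.

**Lemma 2.** $Z_L\ge Z_P$.

*Proof.* Lift each $w\in\mathcal W$ as follows. Choose roundings that satisfy (3), which is possible using the grid points adjacent to $\xi_j$. Set $v_M=M(w)$, split $v_{M'}$ as in (4), and put

$$u_M=\xi_{j(M)}\eta_M,\qquad U'_M=\sqrt{1-\eta_M^2}\;\psi_M.$$

Then $U_M=\eta_M\psi_M$, so the expressions in (7) and (8) vanish pointwise. Also $q^v=q$, $\phi^v=\phi$ and $h^v=0$. Q.E.D.

**Lemma 3.** *Let $g$ be $q$ or an entry of $h$ or $\Phi$. On $\mathcal T_L$,*

$$g^v-g(w)=\sum_{M\in\mathcal M}g_M(\xi)\,e_M,\qquad |e_M|\le\varepsilon.$$

*The polynomials $g_M$ have magnitude and Lipschitz constant $\lesssim1$ on $[0,1]^m$. They are constant if $\deg g\le2$ and zero if $\deg g\le1$.*

*Proof.* Iterate the identity $v_M-M(w)=e_M+\xi_{j(M)}(v_{M'}-M'(w))$ and sum over the terms of $g$. Each $g_M$ is a sum of at most $N$ monomials of degree at most $N$, with coefficients bounded by $B$. The bound on $e_M$ holds because $u_M$ and $\xi_{j(M)}\eta_M$ lie in $[0,1]$. Q.E.D.

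Since $h^v=0$, Lemma 3 gives

$$|h(w)|\lesssim\sum_M|e_M|\lesssim\varepsilon\qquad\text{on }\mathcal T_L.\tag{9}$$

**Lemma 4.** *For every feasible solution, every $M\in\mathcal M$ and every vector $\gamma$,*

$$\|e_M\|\le2\varepsilon\,\|\xi_{j(M)}-\gamma^\top f\|.$$

*Proof.* Evaluate the quadratic form in (8) at $(1,-\gamma)$ and drop the nonnegative term in $U'_M$. This gives $\|u_M-\eta_M\gamma^\top f\|\le\|\xi_{j(M)}-\gamma^\top f\|$. Now use $0\le\eta_M\le1$ and

$$e_M/\varepsilon=(u_M-\eta_M\gamma^\top f)-\eta_M(\xi_{j(M)}-\gamma^\top f).\qquad\text{Q.E.D.}$$

**Lemma 5.** *Assume (R1) and $L\ge C\log(NB\Gamma)$, with $C$ large enough. For every $\vartheta\in\mathbb R^{\bar a}$ there is a vector $\gamma$ such that*

$$|\gamma^\top f-\vartheta_a|\lesssim|\vartheta|\,|\xi-\xi^a|\qquad\text{on }\mathcal T_L,\text{ for every }a.$$

*Proof.* By (R1), $\bar a\le r+1$. The numbers $\xi^a_j/\varepsilon$ therefore give fewer than $S$ points of $\mathbb R/\mathbb Z$. The $S$ open arcs of length $1/S$ centered at the points $\ell/S$ are disjoint, so one arc contains none of them. Fix this $\ell$ and write $\hat\xi=\hat\xi^\ell$.

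Each $\xi^a_j$ has distance at least $\varepsilon/(2S)$ from the breakpoints $\varepsilon(\mathbb Z+\ell/S)$ of (3). It has a unique rounding $\check\xi^a_j$, and $|\xi_j-\xi^a_j|<\varepsilon/(2S)$ forces $\hat\xi_j=\check\xi^a_j$. In all cases $|\hat\xi_j-\check\xi^a_j|\le|\xi_j-\xi^a_j|+\varepsilon$. Hence

$$|\hat\xi-\check\xi^a|\le(1+2S)\,|\xi-\xi^a|.$$

Since $|\check\xi^a-\xi^a|\le\sqrt m\,\varepsilon$, the matrix with columns $\Phi(\check\xi^a)$ has least singular value at least $1/(2\Gamma)$. So there is $\gamma$ with $|\gamma|\le2\Gamma|\vartheta|$ and $\gamma^\top\Phi(\check\xi^a)=\vartheta_a$ for all $a$. Extend $\gamma$ by zero on the other blocks of $f$. The claim follows because $\Phi$ has Lipschitz constant $\lesssim1$. Q.E.D.

**Proof of Theorem 1.** Lemma 2 gives $Z_L\ge Z_P$. Consider any feasible solution of $(C_L)$.

*Part (a).* Here $h=h^v=0$, so $w\in\mathcal W$. The vector $f$ contains the entry 1, so $\mathbb Ee_M=0$. Lemma 3 gives $\mathbb E\phi=\mu$ and $\mathbb Eq^v=\mathbb Eq\le Z_P$.

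*Part (b).* Let $Y(\gamma)$ be the maximum of $\mathbb Eq$ over distributions on $\{w\in\mathcal P:|h(w)|\le\gamma\}$ with $|\mathbb E\phi-\mu|\le\gamma$. By Lemma 3 and (9),

$$Z_L\le Y(K\varepsilon)+K\varepsilon\qquad\text{for some }K\lesssim1.$$

Since $r+2$ support points suffice, $Y$ is semialgebraic. By compactness, $Y(\gamma)\downarrow Z_P$ as $\gamma\downarrow0$, and $Y(\gamma)=-\infty$ for small $\gamma$ if $Z_P=-\infty$. A semialgebraic function of $\gamma$ that tends to zero as $\gamma\downarrow0$ is $O(\gamma^\alpha)$ for some $\alpha>0$ (Bochnak et al. 1998, §2.6). This proves the first two claims.

If $k\le2$, then $\mathbb E\phi=\mu$ as in (a). The additional hypothesis gives $\mathbb Eq^v\le\mathbb EZ(\xi)+(1+R)K\varepsilon$, which proves the last claim.

*Part (c).* By (9), $|h(w)|\le1/\Gamma$ when $C$ is large. At each support point choose an index $a$ as in (R2), and put $D=|\xi-\xi^a|$. Lemma 5 with $\vartheta_a=\xi^a_{j(M)}$, followed by Lemma 4 and (9), gives

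$$\|e_M\|\lesssim\varepsilon\|D\|,\qquad\|h(w)\|\lesssim\varepsilon\|D\|.\tag{10}$$

In the notation of Lemma 3, put $g_{a,M}=q_M-\Lambda^\top\Phi_M-(y^a)^\top h_M$. That lemma, the equation $h^v=0$ and (R2) give

$$q^v-\Lambda^\top\Phi^v\le\sum_Mg_{a,M}(\xi)\,e_M+\Gamma|h(w)|^2-D^2/\Gamma.\tag{11}$$

Apply Lemma 5 with $\vartheta_a=g_{a,M}(\xi^a)$. Because $g_{a,M}$ has Lipschitz constant $\lesssim1$, we obtain a nonrandom vector $\gamma_M$ with $|g_{a,M}(\xi)-\gamma_M^\top f|\lesssim D$. By (7), the Cauchy–Schwarz inequality and (10),

$$\mathbb E[g_{a,M}(\xi)e_M]=\mathbb E[(g_{a,M}(\xi)-\gamma_M^\top f)e_M]\lesssim\varepsilon\|D\|^2.$$

Take expectations in (11) and use (6). For some $K\lesssim1$,

$$\mathbb Eq^v-Z_P\le(K\varepsilon-1/\Gamma)\,\|D\|^2.$$

For $C$ large, the factor in parentheses is negative, so $Z_L=Z_P$. At an optimal solution $D=0$ almost surely, and (10) gives $e_M=0$. The distribution of $w$ is then feasible and optimal in (2).

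*Part (d).* Combine (c) with Proposition 2 below. Q.E.D.

**Proof of Corollary 1.** The form $t_0^2+|\bar At|^2$ is positive on all nonzero $(t_0,t)\ge0$, and by (5) its matrix lies in the range of $\mathcal A^*$. The dual of $(C_L)$ is thus strictly feasible for each $s$. By conic duality, the copositive program has value $\min_sZ_L(s)$.

For $w\in\mathcal P$, multiply $\chi_i-s_i\le W_{i+1}-(1-\chi_i\kappa_i)W_i$ by $x_i$ and sum over $i$. Since $x'\ge0$, this yields

$$q(w)\le Z(\xi)+\sum_{i=2}^{J+1}W_ih_i(w)\le Z(\xi)+J^{3/2}|h(w)|,$$

where $h_i$ is the residual of the row containing $x'_i$. Now use $Z_L(s)\ge Z_P(s)$ for all $s$, and apply parts (b) and (c) at an optimal schedule. Q.E.D.

## Appendix B: Assumption Justification

### B.1. Second-Order Conditions

The following is the standard augmented Lagrangian argument (see Rockafellar 1993).

**Proposition 1.** *Suppose that $\Lambda^\top(1,\mu)=Z_P$ and that $G=\Lambda^\top\Phi-q$ is nonnegative on $\mathcal W$, with finitely many zeros $w^a=(\xi^a,x^a)$ there. Suppose the vectors $\Phi(\xi^a)$ are linearly independent. Let $\mathcal K_a$ be the cone of feasible directions of $\mathcal P$ at $w^a$. Assume that, for some $y^a$, the function $G_a=G+(y^a)^\top h$ satisfies the following at $w^a$:*

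- *$\nabla G_a^\top d\ge0$ for all $d\in\mathcal K_a$;*
- *$d^\top\nabla^2G_a\,d>0$ for all nonzero $d\in\mathcal K_a$ with $\nabla G_a^\top d=0$ and $\nabla h\,d=0$.*

*Then the instance is $\Gamma$-regular for some $\Gamma$.*

*Proof.* Only (R2) needs proof. Suppose it fails at points $w_\Gamma$ with $\Gamma\to\infty$. Any limit point lies in $\mathcal W$ and has $G\le0$, so we may assume $w_\Gamma\to w^a$. Put $\gamma=|w_\Gamma-w^a|>0$. We may also assume that $(w_\Gamma-w^a)/\gamma$ converges to a unit vector $d\in\mathcal K_a$. The failure of (R2) and Taylor's formula give

$$\nabla G_a^\top(w_\Gamma-w^a)+\Gamma|h(w_\Gamma)|^2+\tfrac12\gamma^2\,d^\top\nabla^2G_a\,d\le o(\gamma^2).$$

The first two terms are eventually nonnegative, so both are $O(\gamma^2)$. Hence $\nabla G_a^\top d=0$, $\nabla h\,d=0$ and $d^\top\nabla^2G_a\,d\le0$, a contradiction. Q.E.D.

**Example.** Take $q=x$, $h=(1+\xi)x-1$ and $\mathcal P=[0,1]^2$, with first two moments satisfying $0<\mu_1^2<\mu_2<\mu_1$. Let $\bar\xi=\mu_2/\mu_1$. The function

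$$\Lambda^\top\Phi(\xi)=\frac1{1+\xi}+\frac{\xi(\xi-\bar\xi)^2}{(1+\bar\xi)^2(1+\xi)}$$

is a quadratic polynomial. Proposition 1 applies with atoms $0,\bar\xi$ and $y^a=1/(1+\xi^a)$. Thus $Z_L=1-\mu_1^2/(\mu_1+\mu_2)$ for all large $L$, without any perturbation.

### B.2. Random Perturbations

**Proposition 2.** *In the setting of Theorem 1(d), with probability at least $1-\delta$, the instance is infeasible or is $\Gamma$-regular with $\log\Gamma\le N^{O(1)}\log(B/(\sigma\delta))$.*

Write the objective as $q(w)+\tau(\xi)$ and the constraints as $h(w)=\beta$, where $\deg\tau\le k+1$. The data $\theta=(\mu,\tau,\beta)$ are uniform on a cube $\mathcal Q\subset\mathbb R^d$ of side $\sigma$, with $d=O(N)$. Let $V(\theta)$ be the value of (2).

Call a set *tame* if it lies in dimension $N^{O(1)}$ and is a Boolean combination of $2^{N^{O(1)}}$ polynomial inequalities of degree $2^{N^{O(1)}}$, with arbitrary real coefficients. Call a function tame if its graph is tame. A tame set meets every line in at most $2^{N^{O(1)}}$ intervals.

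We use two published facts.

- *Quantifier elimination* (Renegar 1992). Take a formula in $n'$ variables with a bounded number of quantifier blocks, involving $p'$ polynomials of degree at most $d'\ge2$. It has a quantifier-free equivalent in which the number and degrees of the polynomials are at most $(p'd')^{(n')^{O(1)}}$.
- *Generic smoothness* (Bochnak et al. 1998, §2.9). A semialgebraic function on $\mathbb R^d$ is smooth outside a closed set of measure zero.

By the first fact, a formula with $N^{O(1)}$ variables, $N^{O(1)}$ tame predicates and boundedly many quantifier blocks defines a tame set. We nest such definitions only a bounded number of times, so all exponents are absolute. In particular, $V$ is tame on its domain, because $r+2$ support points suffice in (2).

**Lemma 6.** *Let $g:\mathcal Q\to[-K,K]$ be tame, with $K\ge1$. There is $\rho\in(0,1)$, depending only on $K,\sigma,\delta$ and the tameness bounds, such that*

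$$\log(1/\rho)\le N^{O(1)}+3\log(K/(\sigma\delta))$$

*and the following holds with probability at least $1-\delta$. The cube $\theta+[-\rho,\rho]^d$ lies in the interior of $\mathcal Q$, the function $g$ is $C^3$ near this cube, and its partial derivatives of orders one to three are bounded by $1/\rho$ on it.*

*Proof.* Below, $\Delta_0$ and $\Delta$ denote bounds of the form $2^{N^{O(1)}}$.

Let $Y\subset\mathcal Q$ be tame and let $\rho\le\sigma$. Let $Y_i$ be $Y$ thickened by $[-\rho,\rho]$ in each of the first $i$ coordinates. Each $Y_i$ is defined from $Y$ by one quantifier block, so it meets every line in at most $\Delta_0$ intervals. Fubini's theorem gives $\operatorname{vol}Y_i\le\operatorname{vol}Y_{i-1}+2\rho\Delta_0(3\sigma)^{d-1}$. Hence

$$\Pr\big(\theta+[-\rho,\rho]^d\text{ meets }Y\big)\le\Pr(\theta\in Y)+\Delta\rho/\sigma.\tag{12}$$

Let $O$ be the largest open subset of the interior of $\mathcal Q$ on which $g$ is $C^3$. It has full measure. Derivatives and continuity are defined with boundedly many quantifiers, so $O$ and the derivatives of $g$ up to order three are tame. For $K_1\ge1$, let $Y$ consist of $\mathcal Q\setminus O$ and the points of $O$ where some derivative of order $i\le3$ exceeds $KK_1^i$ in absolute value.

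Consider a violation of least order. It shows that $Y\cap O$ is covered by at most $3d^3$ sets of the form

$$\{|g_1|\le K_2,\ |\partial_jg_1|>K_1K_2\},$$

where $g_1$ is a derivative of order at most two. Such a set meets each line in direction $j$ in at most $\Delta_0$ intervals, after enlarging $\Delta_0$ if necessary. On each interval $g_1$ is monotone, so the interval has length at most $2/K_1$. Therefore $\Pr(\theta\in Y)\le6d^3\Delta_0/(K_1\sigma)$.

Take $K_1=12d^3\Delta_0/(\sigma\delta)$ and $\rho=\min\{\sigma\delta/(2\Delta),\,1/(KK_1^3)\}$ in (12). Q.E.D.

**Proof of Proposition 2.**

*Step 1: the worst-case law of $\xi$ is unique where $V$ is smooth.* Let $\mathcal U$ be the tame set of interior points of $\mathcal Q$ near which $V$ is finite and $C^3$. For $\theta\in\mathcal U$ define

$$G_\theta(w)=V(\theta)+\nabla_\mu V(\theta)^\top(\phi(\xi)-\mu)-q(w)-\tau(\xi).$$

The function $V$ is concave in $\mu$ on all of $\mathbb R^r$, and a point mass at $w$ has moments $\phi(\xi)$. Hence

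$$G_\theta(w)\ge0\qquad\text{for }w\in\mathcal P\text{ with }h(w)=\beta.\tag{13}$$

A feasible distribution is optimal exactly when $G_\theta=0$ almost surely.

Let $F_\theta(\xi)=\nabla_{(\mu,\tau)}G_\theta(w)$, which does not depend on $x$. Its $\mu$-part is

$$H(\phi(\xi)-\mu),\qquad H=\nabla^2_\mu V(\theta).$$

Its component for the coefficient of a monomial $M$ in $\tau$ is an affine function of $\phi(\xi)$ minus $M(\xi)$. The monomials $\xi_j\Phi_i(\xi)$ have degree at most $k+1$. So there are matrices $T_1,\dots,T_m$ of order $r+1$, depending on $\theta$, such that every entry of $(T_j-\xi_jI)\Phi(\xi)$ is a component of $F_\theta(\xi)$.

By (13), $F_\theta$ vanishes at each feasible zero of $G_\theta$. At such a point, $\Phi(\xi)$ is a common eigenvector of the $T_j$, with eigenvalues $\xi_j$. Common eigenvectors with distinct tuples of eigenvalues are linearly independent. The zeros therefore have at most $r+1$ values of $\xi$, and the moments determine their weights.

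List the atoms of this unique worst-case law lexicographically as $\xi^1,\dots,\xi^{\bar a}$, with weights $\pi_a>0$. Let

$$\mathcal E=\operatorname{span}\{\phi(\xi^a)-\mu\},\qquad\lambda=\min\{|H\nu|:\ \nu\perp\mathcal E,\ |\nu|=1\},$$

and let $\nu(\theta)$ be the lexicographically largest minimizer. If $\mathcal E=\mathbb R^r$, set $\lambda=1$ and $\nu=0$. Note that $H$ vanishes on $\mathcal E$.

*Step 2: the good event.* Apply Lemma 6 and a union bound to the following $N^{O(1)}$ functions, each extended by zero where it is undefined or infinite:

- the indicator of feasibility, and $V$;
- $\bar a$, the weights, and the coordinates of the atoms and of $\nu$;
- the indicator of $\{\lambda\le\omega\}$, where $\omega\in(0,1)$ is fixed in Step 5.

All are bounded by $(N+1)B$. All are tame, since each is defined from $V$ and its derivatives with boundedly many quantifier blocks. The tameness bounds do not depend on $\omega$. We obtain one radius $\rho$, independent of $\omega$, with

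$$\log(1/\rho)\le N^{O(1)}+3\log(B/(\sigma\delta)),$$

for which the conclusion of Lemma 6 holds for all these functions with probability at least $1-\delta$.

Fix a feasible draw $\theta_0$ in this event. Its cube of radius $\rho$ lies in $\mathcal U$, and the integer-valued functions above are constant on the cube. Absorb the drawn $\tau$ and $\beta$ into $q$ and $h$. Unless stated otherwise, $G,F,T_j,H,\mathcal E$ and the atoms now refer to $\theta_0$. For the rest of the proof, $\lesssim$ hides a fixed power of $NB/\rho$. The coefficients of $G$ and the entries of $T_j$ have magnitude $\lesssim1$.

*Step 3: a growth inequality.* For $w\in\mathcal P$, the first two derivatives of $G_\theta(w)$ in $\theta$ are $\lesssim1$ on the cube. Let $y(\xi)=\nabla_\beta G_{\theta_0}(w)$. This is affine in $\phi(\xi)$, with coefficients $\lesssim1$.

Suppose $|h(w)|\le\rho$. Change $\beta$ by $h(w)$, and change $(\mu,\tau)$ by a vector $\zeta$ with $|\zeta|\le\rho$. Then (13) and Taylor's formula give

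$$0\le G(w)+F(\xi)^\top\zeta+y(\xi)^\top h(w)+K(|\zeta|^2+|h(w)|^2)$$

with $K\lesssim1$. Enlarge $K$ so that $|F|/(2K)\le\rho$ on $[0,1]^m$, and take $\zeta=-F(\xi)/(2K)$. We obtain

$$G(w)+y(\xi)^\top h(w)+K|h(w)|^2\ge|F(\xi)|^2/(4K).\tag{14}$$

*Step 4: condition (R1).* Suppose first that $\sum_a\alpha_a=0$, and put $u=\sum_a\alpha_a\phi(\xi^a)$. For small $|t|$, the weights $\pi+t\alpha$ on the same support points are feasible for the moments $\mu+tu$. They are optimal, because $G$ is nonnegative on $\mathcal W$ and vanishes at these points. By uniqueness, $\alpha$ is the derivative of $\pi$ in direction $u$. Hence $|\alpha|\lesssim|u|$.

For general $\alpha$, apply this bound to $\alpha-(\sum_a\alpha_a)\pi$. The result is

$$|\alpha|\lesssim\Big|\sum_a\alpha_a\Phi(\xi^a)\Big|.\tag{15}$$

*Step 5: a lower bound on $\lambda$.* Suppose $\lambda(\theta_0)\le\omega$. Then $\lambda\le\omega$ and $|\nu|=1$ on the whole cube. Keep $\tau$ and $\beta$ fixed, and follow the curve $\dot\mu(t)=\nu(\theta(t))$ from $\theta_0$. Write $\nu_0=\nu(\theta_0)$.

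The field $\nu$ has Lipschitz constant $\lesssim1$. So there is $t_0\le\rho$, with $1/t_0\lesssim1$, such that $\nu_0^\top\dot\mu(t)\ge1/2$ on $[0,t_0]$. Thus

$$\nu_0^\top(\mu(t_0)-\mu(0))\ge t_0/2.\tag{16}$$

Along the curve, for every $w\in\mathcal W$,

$$\Big|\frac{d}{dt}G_{\theta(t)}(w)\Big|=\big|\nu(\theta(t))^\top H(\theta(t))\,(\phi(\xi)-\mu(t))\big|\lesssim\omega.$$

Each atom $\xi^a(t)$ belongs to a point $w\in\mathcal W$ with $G_{\theta(t)}(w)=0$. At that point $G(w)\lesssim\omega$, and (14) gives

$$|(T_j-\xi^a_j(t)I)\,\Phi(\xi^a(t))|\lesssim\sqrt\omega .$$

Since $|\Phi|\ge1$, the matrix $T_j-\xi^a_j(t)I$ has a singular value $\lesssim\sqrt\omega$. Its other singular values are $\lesssim1$. Taking the determinant shows that $\xi^a_j(t)$ is within distance $\lesssim\omega^{1/(2r+2)}$ of one of the $r+1$ complex eigenvalues of the fixed matrix $T_j$.

The range of the continuous function $\xi^a_j(t)$ is an interval, and we have covered it by $r+1$ intervals of length $\lesssim\omega^{1/(2r+2)}$. Hence $|\xi^a(t_0)-\xi^a(0)|\lesssim\omega^{1/(2r+2)}$. Because $\nu_0\perp\mathcal E$,

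$$\nu_0^\top(\mu(t_0)-\mu(0))=\sum_a\pi_a(t_0)\,\nu_0^\top\big(\phi(\xi^a(t_0))-\phi(\xi^a(0))\big)\lesssim\omega^{1/(2r+2)}.$$

With (16), this yields $1\le K_0\,\omega^{1/(2r+2)}$, where $K_0$ is a fixed power of $NB/\rho$. Choose

$$\omega=(2K_0)^{-(2r+2)},$$

which does not depend on the draw. This gives a contradiction, so $\lambda(\theta_0)>\omega$.

*Step 6: condition (R2).* For $\xi\in[0,1]^m$, let $g$ be the component of $\phi(\xi)-\mu$ orthogonal to $\mathcal E$. Step 5 gives $\omega|g|\le|Hg|\le|F(\xi)|$. We can write

$$\Phi(\xi)=\sum_a\alpha_a\Phi(\xi^a)+(0,g),\qquad\sum_a\alpha_a=1.$$

Apply $T_j-\xi_jI$ to both sides and use $T_j\Phi(\xi^a)=\xi^a_j\Phi(\xi^a)$. This gives

$$\Big|\sum_a\alpha_a(\xi^a_j-\xi_j)\Phi(\xi^a)\Big|\lesssim|F(\xi)|/\omega\qquad\text{for every }j.$$

Some index $a$ has $|\alpha_a|\ge1/(r+1)$. For this index, (15) gives $|\xi-\xi^a|\lesssim|F(\xi)|/\omega$. The right side of (14) is therefore at least $\omega^2|\xi-\xi^a|^2/K'$ for some $K'\lesssim1$.

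Put $y^a=y(\xi^a)$. Since $y$ has Lipschitz constant $\lesssim1$, there is $K''\lesssim1$ with

$$|(y(\xi)-y^a)^\top h(w)|\le\frac{\omega^2}{2K'}|\xi-\xi^a|^2+\frac{K''}{\omega^2}|h(w)|^2 .$$

Define $\Lambda$ by $\Lambda^\top\Phi=G+q$. Then $\Lambda^\top(1,\mu)=Z_P$, and (14) and (15) give all the conditions of Definition 1 with $\Gamma\lesssim\omega^{-2}$. Finally,

$$\log\Gamma=O\big((r+1)\log(NB/\rho)\big)\le N^{O(1)}\log\frac{B}{\sigma\delta}.\qquad\text{Q.E.D.}$$
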